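# LOWER BOUNDS FOR CONVEX AND FOR RATIONAL REPRESENTATIONS OF THE SPLITTING MAPPING OF THE IMPLICIT COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Pang studies the implicit complementarity problem through a mapping $F$ attached to a splitting $A=B-C$. For triangular $B$ he writes $F$ explicitly with $n$ maxima. We show how far this formula extends to other K-matrices $B$. Call a representation convex if, like his, it is built from affine functions by maxima and nonnegative combinations. For almost every K-matrix of order $n$, the least number of maxima in an exact convex representation lies between $2^n/(6n^3)$ and $2^n-1$. For a symmetric zero pattern, the worst-case number is polynomially related to the number $N$ of strongly connected vertex sets of the pattern. For rational coefficients of either sign, the worst-case number of digits is $N$, up to polynomial factors, for every pattern.

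**Key Words.** Implicit Complementarity, K-Splitting, Explicit Representation, Lower Bound

## 1. INTRODUCTION

Let $A$ be a matrix of order $n$, $b$ a vector and $m:R^n\to R^n$ a mapping. The implicit complementarity problem asks for an $x$ with

$$Ax+b\ge0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0. \tag{1}$$

Write $A=B-C$, where $B$ is a K-matrix, that is, one with positive principal minors and nonpositive off-diagonal entries. Let $\Phi_B(r)$ be the unique solution of the linear complementarity problem

$$x\ge0,\qquad Bx\ge r,\qquad x^T(Bx-r)=0. \tag{2}$$

The solutions of (1) are the fixed points of

$$F(u)=m(u)+\Phi_B(Cu-b-Bm(u)).$$

Pang [10] bases both his uniqueness theory and his monotone iteration on this mapping. Since $b$ is arbitrary, a formula for $F$ amounts to a formula for $\Phi_B$. If $B$ is lower triangular, the components of $x=\Phi_B(r)$ are

$$x_i=\max\Big\{0,\ \Big(r_i-\sum_{j<i}B_{ij}x_j\Big)\Big/B_{ii}\Big\}. \tag{3}$$

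Pang remarks that, special cases apart, $F$ has no explicit representation. Our purpose is to prove quantitative forms of this remark and to identify the special cases.

A *representation* of size $s$ consists of functions $g_j=\max(h_j,h_j')$, $j=1,\dots,s$. Each of $h_j,h_j'$ is a *form* in $g_1,\dots,g_{j-1}$, meaning a linear combination of these functions plus an affine function of $r$. Each component of the represented mapping must be a form in $g_1,\dots,g_s$. The representation is *convex* if the $g_j$ always occur with nonnegative coefficients, as they do in (3). The coefficients are otherwise arbitrary real numbers and may depend on $B$ in any manner. Let $c(B)$ be the least size of a convex representation of $\Phi_B$.

The digraph $D$ of $B$ has an arc $(i,j)$ whenever $i\ne j$ and $B_{ij}\ne0$. Let $N(D)$ be the number of nonempty vertex sets which induce strongly connected subgraphs. We show that $c(B)\le\min\{2^n-1,\ n^2N(D)\}$ always holds, and prove three lower bounds.

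(A) Almost every K-matrix has $c(B)\ge 2^n/(6n^3)$. If $D$ is strongly connected and some vertex has an arc to every other, then almost every K-matrix with digraph $D$ has $c(B)\ge N(D)/(3n^4)$.

(B) For every symmetric $D$, some K-matrix with digraph $D$ has $c(B)\ge (N(D)/8n)^{1/42}/(3n^3)$. A weaker bound holds for every $D$.

(C) If $N(D)\ge4n^2$, there is an integer K-matrix with digraph $D$ and entries of $O(n)$ digits for which every representation with rational coefficients, convex or not, takes $\Omega(N(D))$ digits.

In particular, a single entry added above the diagonal of a triangular matrix can raise $c(B)$ from at most $n$ to at least $2^n/(12n^3)$.

Convex representations are essentially the input-convex maxout networks of Hertrich and Loho [8], who bound their size from below by extension complexity. That method gives at most a linear bound here, because the first component of $\Phi_B$ is the support function of

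$$\{\lambda\ge0:\ B^T\lambda\le e_1\},$$

a polytope with at most $2n$ facets. The closest work is that of Hertrich and Stargalla [9]. They obtain lower bounds for assignments and directed spanning trees, which also have small extension complexity. Their bounds are exponential in the square root of the number of variables. The bound (A) is exponential in the number of variables itself, and its base is exact.

As for (C), Black, Hertrich, Kober and Loho [4, Prop. 11.1] have already found polytopes with short descriptions for which rational networks need exponentially many digits. Counting prime divisors is also a known device (see Alekseev [2]). What (C) adds is the correct order for each pattern.

Our bounds concern exact representations. They do not restrict algorithms which branch on the data, and Chandrasekaran's algorithm [5] evaluates $\Phi_B$ in polynomial time. We prove nothing about the number of maxima when real coefficients of both signs are allowed.

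Section 2 contains the upper bounds and a closedness property. Section 3 establishes (A) by a counting argument and an eigenvalue argument. Section 4 treats sparse matrices and establishes (B) and (C).

## 2. PRELIMINARY DISCUSSION

**2.1. K-Matrices.** We assume $n\ge2$ and write $\bar S$ for the complement of an index set $S$. The following facts are standard [3, 7].

- A matrix with nonpositive off-diagonal entries is a K-matrix if its leading principal minors are positive, or if its row sums are positive.
- Principal submatrices and Schur complements of K-matrices are K-matrices.
- The inverse of a K-matrix is nonnegative. It is positive if the digraph is strongly connected.

For $x=\Phi_B(r)$ and any $S$, the inequalities in (2) therefore give

$$x_S\ \ge\ B_{SS}^{-1}(r_S-B_{S\bar S}x_{\bar S})\ \ge\ B_{SS}^{-1}r_S, \tag{4}$$

with equality throughout if $S$ is the support of $x$. This is a form of the least-element property of Cottle and Veinott [6]. Thus $\Phi_B(r)$ is the componentwise maximum of the vectors $B_{SS}^{-1}r_S$, completed by zeros. It is convex and positively homogeneous in $r$, and continuous in $B$.

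Let $\mathcal K(D)$ be the set of K-matrices with digraph $D$. It is a nonempty open set in the space of the entries on the diagonal and on the arcs. "Almost every" means outside the zero set of a nonzero polynomial in these entries.

**2.2. Convex Representations.** We begin with two extensions of (3). The first is a doubling recursion of a kind familiar from complementarity algorithms (compare Szabó and Welzl [13]).

**Proposition 2.1.** If $B\in\mathcal K(D)$, then $c(B)\le2^n-1$ and $c(B)\le n^2N(D)$.

**Proof.** We show by induction that $2^n-1$ maxima suffice with all coefficients nonnegative, including those of $r$. This is clear for order one. Let $\beta=\{2,\dots,n\}$, let $B'$ be the Schur complement of $B_{11}$, and put

$$x'=\Phi_{B'}(r_\beta-B_{\beta1}r_1/B_{11}),\qquad \xi=(r_1-B_{1\beta}x')/B_{11}.$$

If $\xi\ge0$, then $(\xi,x')$ solves (2). Conversely, if the solution $x$ has $x_1>0$, elimination of $x_1$ shows that $x=(\xi,x')$. Hence

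$$x_1=\max(0,\xi),\qquad x_\beta=\Phi_{B_{\beta\beta}}(r_\beta-B_{\beta1}x_1).$$

This uses $2(2^{n-1}-1)+1$ maxima and only nonnegative coefficients.

For the second bound, start from $x^0=0$. Let $x_i^{k+1}$ be the maximum of $0$ and of the numbers

$$[B_{SS}^{-1}(r_S-B_{S\bar S}x^k_{\bar S})]_i,\qquad S\ni i\ \text{ strongly connected}.$$

Each round is convex and uses at most $nN(D)$ maxima. By (4), $0\le x^k\le x$. Number the strong components of the support of $x$ as $S_1,S_2,\dots$ so that no arc leads from a component to a later one. The first inequality in (4) is an equality for $S=S_j$, and the only nonzero entries of $x$ occurring on its right side lie in earlier components. By induction, $x^k=x$ on $S_1\cup\dots\cup S_k$. Hence $x^n=x$. Q.E.D.

For example, the strongly connected sets of a Hessenberg matrix are intervals. Such a matrix therefore has $c(B)\le n^4$.

From now on we omit constant terms from convex representations. This is justified by replacing each function $g(r)$ by $\lim_{\lambda\to\infty}g(\lambda r)/\lambda$, which leaves $\Phi_B$ unchanged.

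**Proposition 2.2.** If K-matrices $B^k$ converge to a K-matrix $B$, and $c(B^k)\le s$ for all $k$, then $c(B)\le s$.

**Proof.** For a convex, positively homogeneous $g$, put $|g|=\sum_i[g(e_i)+g(-e_i)]$. Each bracket is nonnegative, and $|g|=0$ only if $g$ is linear.

In a representation of $\Phi_{B^k}$, absorb the linear $g_j$ into the forms. Subtract a linear function from each remaining $g_j$ and rescale it, so that $g_j(e_i)=g_j(-e_i)\ge0$ for all $i$ and $|g_j|=1$. After the forms are adjusted accordingly, the representation is still convex.

Suppose that a form $h=\ell+\sum w_jg_j$, with $\ell$ linear, satisfies $h(\pm e_i)\le\kappa$ for all $i$. Then

$$\sum w_j=|h|\le2n\kappa\qquad\text{and}\qquad \pm\ell(e_i)\le\kappa .$$

This applies to $h_j,h_j'\le g_j$ with $\kappa=1$. It applies to the components of $\Phi_{B^k}$ with a $\kappa$ independent of $k$. All coefficients are thus bounded. Along a subsequence the size is constant and the coefficients converge, and the limit represents $\Phi_B$. Q.E.D.

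## 3. MATRICES WITH A FULL ROW

The idea is to follow the slope in the direction $e_1$ from one complementary cone to another. On a suitable family of cones, the first component of $\Phi_B$ has a different slope on each. We show that one step of a convex representation can give only a few cones a slope of their own.

**3.1. Repeated Values.** Let $\nu^T$ be the first row of the K-matrix $B$. Let $\mathcal F$ be a family of at least two index sets, all containing $1$. For $S\in\mathcal F$ define $x^S$ by

$$(Bx^S)_S=(e_1)_S,\qquad x^S_{\bar S}=0.$$

Thus $\nu^Tx^S=1$ and $x_1^S>0$.

A *repeated value* of a vector $t$ is a number which equals $t^Tx^S$ for at least two members of $\mathcal F$. A member $S$ is *isolated* for $t$ if $t^Tx^S$ is not a repeated value. Consider the conditions

(5a) the numbers $x_1^S$, $S\in\mathcal F$, are distinct;

(5b) every $t\in R^n$ has at most $n-1$ repeated values.

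**Proposition 3.1.** Under (5a) and (5b), every convex representation of the first component of $\Phi_B$ has size at least $|\mathcal F|/(3n^3)$.

The proof uses the following lemma.

**Lemma 3.2.** Assume (5b), and let $t$ lie in the span of $\nu,t^1,\dots,t^k$. At most $(n-2)(n-1)^2$ members of $\mathcal F$ are isolated for $t$ but for none of the $t^j$.

**Proof of Lemma 3.2.** By discarding dependent vectors we may assume $k\le n-1$. Adding a multiple of $\nu$ does not affect isolation. If $k=0$, no member is isolated. A member which is not isolated for $t^1$ is not isolated for any multiple of $t^1$, which settles $k=1$.

Now suppose that $S$ is isolated for neither $t'$ nor $t''$. By (5b), $(t'+\lambda t'')^Tx^S$ lies in a set of at most $(n-1)^2$ numbers which does not depend on $S$. Each of these numbers belongs to at most one member isolated for $t'+\lambda t''$. Apply this to the $k-1\le n-2$ additions which form $t$. Q.E.D.

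**Proof of Proposition 3.1.** Let $\Gamma_S$ be the cone generated by the independent vectors $Be_j$ $(j\in S)$ and $-e_j$ $(j\notin S)$. On $\Gamma_S$, the first component $f$ of $\Phi_B$ equals $(B_{SS}^{-1}r_S)_1$.

To any function $g$ attach the vector $t(g)$ defined by

$$t(g)^Tx=\sum_j g(Be_j)\,x_j+\sum_{j\ne1}g(-e_j)\,(Bx)_j .$$

This vector depends linearly on $g$, and $t(\ell)=\ell(e_1)\nu$ for linear $\ell$. When $x=x^S$, the right side involves only the values of $g$ at the generators of $\Gamma_S$. Therefore

$$t(g)^Tx^S=\ell(e_1)\quad\text{if } g \text{ agrees on } \Gamma_S \text{ with the linear function }\ell. \tag{6}$$

List the functions of a convex representation in the order

$$h_1,\ h_1',\ g_1,\ \dots,\ h_s,\ h_s',\ g_s,\ f.$$

They are all convex. Charge each $S\in\mathcal F$ to the first function $g$ in the list such that $g$ is linear on $\Gamma_S$ and $S$ is isolated for $t(g)$. Such a function exists by (5a), since (6) gives $t(f)^Tx^S=x_1^S$.

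Suppose that $S$ is charged to a form $\ell+\sum w_jg_j$, where only terms with $w_j>0$ are written. If a sum of convex functions is linear on $\Gamma_S$, so is each summand. These $g_j$ come earlier in the list, so $S$ is isolated for none of the $t(g_j)$. By Lemma 3.2, the form receives at most $(n-2)(n-1)^2$ charges.

Suppose that $S$ is charged to $g_j=\max(h_j,h_j')$. One of the two forms, say $h$, equals $g_j$ at an interior point of $\Gamma_S$. The difference $h-g_j$ is convex and nonpositive on $\Gamma_S$, so it vanishes on all of $\Gamma_S$. Thus $h$ is linear there, and as it comes earlier, $S$ is not isolated for $t(h)$. By (6), $t(g_j)^Tx^S=t(h)^Tx^S$. This number is one of the at most $2(n-1)$ repeated values of $t(h_j)$ and $t(h_j')$. Different members charged to $g_j$ give different numbers, because they are isolated for $t(g_j)$. Hence $g_j$ receives at most $2(n-1)$ charges.

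By (5a), $f$ is not linear, so $s\ge1$. Consequently

$$|\mathcal F|\le(2s+1)(n-2)(n-1)^2+2s(n-1)\le3sn^3.$$

Q.E.D.

**3.2. Generic Matrices.** Put $z^S=x^S/x_1^S$. This vector is determined by

$$z_1^S=1,\qquad (Bz^S)_j=0\ \ (j\in S\setminus\{1\}),\qquad z^S_{\bar S}=0,$$

so it does not depend on the first row of $B$. Also $x^S=z^S/\nu^Tz^S$. If $S$ is strongly connected, the support of $z^S$ is exactly $S$.

The next proposition is an algebraic form of the classical bound on the number of focal points on a line of a congruence (see Agafonov and Ferapontov [1]).

**Proposition 3.3.** Let the vectors $z^S$, $S\in\mathcal F$, be distinct. Suppose that there are a basis $y^1,\dots,y^n$ of $R^n$ and a subfield $\mathbb F$ of $R$ such that the coordinates of every $z^S$ in this basis lie in $\mathbb F$, while the numbers $\mu_j=\nu^Ty^j$ are algebraically independent over $\mathbb F$. Then (5a) and (5b) hold.

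**Proof.** Let $\zeta^S\in\mathbb F^n$ be the coordinate vector of $z^S$. The numbers $1/x_1^S=\mu^T\zeta^S$ are distinct by the independence of the $\mu_j$. This is (5a).

Given $t$, put $\tau_j=t^Ty^j$. Extend $\mu_1,\dots,\mu_n$ to a transcendence basis of $\mathbb F(\mu,\tau)$ over $\mathbb F$. In characteristic zero, derivations extend to algebraic extensions. The field $\mathbb F(\mu,\tau)$ therefore has derivations $\partial_1,\dots,\partial_n$ which vanish on $\mathbb F$ and satisfy $\partial_i\mu_j=\delta_{ij}$. Let $E$ be the real matrix with entries $E_{ij}=\partial_i\tau_j$.

If $\alpha=t^Tx^S$, then $\tau^T\zeta^S=\alpha\,\mu^T\zeta^S$. In particular $\alpha\in\mathbb F(\mu,\tau)$. Applying the derivations gives

$$E\zeta^S=\alpha\zeta^S+(\mu^T\zeta^S)\,\partial\alpha,\qquad \partial\alpha=(\partial_1\alpha,\dots,\partial_n\alpha)^T.$$

For the coordinate vector $\xi^S=\zeta^S/\mu^T\zeta^S$ of $x^S$, this reads $E\xi^S=\alpha\xi^S+\partial\alpha$. If a second member $S'$ gives the same value $\alpha$, subtraction yields

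$$E(\xi^S-\xi^{S'})=\alpha(\xi^S-\xi^{S'}).$$

The difference is nonzero by (5a), and it is orthogonal to $\mu$. Every repeated value is thus an eigenvalue of $E$ with an eigenvector in one fixed space of dimension $n-1$. Eigenvectors for distinct eigenvalues are independent, and (5b) follows. Q.E.D.

Propositions 3.1 and 3.3 lead to the main result of this section.

**Theorem 3.4.** Suppose that vertex $1$ of $D$ has an arc to every other vertex and lies in $N_1\ge2$ strongly connected sets. There is a nonzero polynomial $P$ of degree at most $4^{n^2}$ such that every $B\in\mathcal K(D)$ with $P(B)\ne0$ satisfies

$$c(B)\ge N_1/(3n^3).$$

The bound holds already for the first component of $\Phi_B$.

**Proof.** Let $\mathcal F$ consist of these $N_1$ sets. Choose $B^0\in\mathcal K(D)$ whose nonzero entries are algebraically independent over the rationals. Proposition 3.3 applies to $B^0$, with the standard basis and the field generated by rows $2,\dots,n$. It remains to carry (5a) and (5b) over from $B^0$ to $B$.

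Each $x^S$ is a rational function of the matrix with denominator $\det B_{SS}$. Condition (5a) requires that fewer than $4^{n-1}$ polynomials of degree at most $2n$ do not vanish. None of them vanishes at $B^0$.

For (5b), take any $n$ pairs $S_k\ne S_k'$ in $\mathcal F$ and put

$$u^k=\det B_{S_kS_k}\,\det B_{S'_kS'_k}\,(x^{S_k}-x^{S_k'}).$$

The entries of $u^k$ are polynomials of degree at most $2n$. At $B^0$, each $t$ orthogonal to all the $u^k$ makes two of the $n$ numbers $t^Tx^{S_k}$ equal, by (5b). A real vector space is not a finite union of proper subspaces. So one pair $j\ne k$ works for all such $t$, and $v=x^{S_j}-x^{S_k}$ lies in the span of $u^1,\dots,u^n$ at $B^0$.

Let $q$ be the dimension of this span, and select a minor of order $q$ of $(u^1,\dots,u^n)$ which is nonzero at $B^0$. The minors of order $q+1$ of $(u^1,\dots,u^n,v)$ vanish at $B^0$, and hence identically. Thus $v$ lies in the span at every $B$ where the selected minor is nonzero. At such a $B$, these $n$ pairs cannot exhibit $n$ different repeated values of any $t$.

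There are at most $4^{n^2-n}$ choices of the pairs, and each selected minor has degree at most $2n^2$. Let $P$ be the product of the selected minors and of the polynomials for (5a). Its degree is at most $4n^2\cdot4^{n^2-n}\le4^{n^2}$. Proposition 3.1 completes the proof. Q.E.D.

**Corollary 3.5.**

(a) Almost every K-matrix of order $n$ satisfies $2^n/(6n^3)\le c(B)\le2^n-1$.

(b) Almost every K-matrix whose nonzero entries fill the lower triangle and the position $(1,n)$ satisfies $c(B)\ge2^n/(12n^3)$.

(c) If $D$ is strongly connected and some vertex has an arc to every other, then almost every $B\in\mathcal K(D)$ satisfies $N(D)/(3n^4)\le c(B)\le n^2N(D)$.

**Proof.** The upper bounds are Proposition 2.1. In (a), $N_1=2^{n-1}$. In (b), vertex $n$ plays the part of vertex $1$, and all $2^{n-2}$ sets containing $1$ and $n$ are strongly connected.

For (c), let the distinguished vertex be $1$, and fix a shortest path to it from each vertex. Given a strongly connected $S$, choose $v\in S$ with the shortest such path and add that path to $S$. The result is strongly connected and contains $1$. The path meets $S$ only in $v$, so the result and $v$ together determine $S$. Hence $N(D)\le nN_1$. Q.E.D.

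**Remark.** Neither irrational entries nor bad conditioning is needed. Put $H=4^{n^2}+1$. Let the entries on the arcs range over $-1,\dots,-H$, and the diagonal entries over $2nH,\dots,(2n+1)H-1$. By its degree, $P$ cannot vanish on this whole grid. The bounds therefore hold for some integer matrices with entries of $O(n^2)$ digits. By diagonal dominance, these satisfy $\|B\|_\infty\|B^{-1}\|_\infty\le3$.

## 4. SPARSE MATRICES

**4.1. The Number of Maxima.** Let $c(D)$ be the largest value of $c(B)$ on $\mathcal K(D)$. A K-matrix whose digraph is contained in $D$ is a limit of members of $\mathcal K(D)$. By Proposition 2.2, it also satisfies $c(B)\le c(D)$.

A *spider* in $D$ consists of a root $\rho$ and of disjoint sequences of other vertices, called legs, with two properties.

- Consecutive vertices of a leg are joined by arcs in both directions.
- The first vertex of each leg, its *head*, is joined to $\rho$ in each direction by a path containing no other vertex of any leg.

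If the legs have $L_1,L_2,\dots$ vertices, the *value* of the spider is $\prod(L_i+1)$. Let $M(D)\ge1$ be the largest value of a spider.

**Proposition 4.1.** Every digraph satisfies $c(D)\ge M(D)/(3n^3)$.

**Proof.** We may assume $M(D)\ge2$. Take a spider of this value, with root $1$. Let $T$ be the union of its legs and $J=T\cup\{1\}$. Form a tree on $J$ by joining each head directly to the root. Let $B^*$ be a K-matrix whose digraph is this tree, with arcs in both directions, and whose nonzero entries are algebraically independent.

*Step 1: $c(B^*)\ge M(D)/(3n^3)$.* We use the notation of Section 3 for $B^*$. Let $\mathcal F$ consist of the $M(D)$ subtrees containing the root. For a nonempty initial segment $I=\{v_1,\dots,v_k\}$ of a leg, put $y^I=z^{I\cup\{1\}}-e_1$. Its support is $I$, so $e_1$ and the vectors $y^I$ form a basis. Different legs are not linked, so each $z^S$ is $e_1$ plus at most one $y^I$ from each leg. Its coordinates are therefore $0$ or $1$.

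Furthermore,

$$\nu^Te_1=B^*_{11},\qquad \nu^Ty^I=-B^*_{1v_1}B^*_{v_11}\,[(B^*_{II})^{-1}]_{v_1v_1}.$$

The matrix $B^*_{II}$ is tridiagonal, so the last factor is a continued fraction. It is a nonconstant linear fractional function of the diagonal entry at $v_k$. All $|J|$ diagonal entries can thus be recovered successively, as rational functions of the displayed $|J|$ numbers and the off-diagonal entries. Hence these numbers are algebraically independent over the rationals, and Propositions 3.3 and 3.1 apply.

*Step 2: $c(B^*)\le c(D)$.* We obtain $B^*$ as a limit of Schur complements. Let $V=\bar J$. Let $U\subseteq V$ consist of the vertices from which the root can be reached without entering $T$. To give an arc $(i,j)$ the weight $w$ will mean to set $B_{ij}=-w$. For small $\epsilon>0$, put $B_{TT}=B^*_{TT}$, put ones on the diagonal in $V$, and assign weights as follows.

- For each $u\in U$, give weight $1$ to the first arc of a shortest path from $u$ to the root avoiding $T$.
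- Add $\epsilon$ to the weight of every arc inside $V$.
- Give weight $\epsilon^{-n}$ to every arc from the root into $V$.
- For each head $i$, give weight $-B^*_{i1}$ to one arc from $i$ into $U\cup\{1\}$.
- For each head $i$, give weight $\theta_i$ to the last arc $(\pi_i,i)$ of a path from the root which avoids the rest of $T$.

The other off-diagonal entries are zero. The numbers $\theta_i>0$ and $B_{11}$ are still to be chosen.

We have $B_{VV}=I-W_\epsilon$, where $W_\epsilon\ge0$ tends to a nilpotent matrix. So for small $\epsilon$, $B_{VV}$ is a K-matrix, and its inverse $\sum_kW_\epsilon^k$ converges as $\epsilon\to0$. Consider

$$\tilde B=B_{JJ}-B_{JV}B_{VV}^{-1}B_{VJ}.$$

For a head $i$ we have $\tilde B_{1i}=-\theta_i\eta_i$, where $\eta_i$ does not depend on the $\theta$'s. If $\pi_i=1$, then $\eta_i=1$. Otherwise the chosen path alone shows that $\eta_i\ge\epsilon^{-n}\epsilon^{|V|-1}\ge1/\epsilon$. Set $\theta_i=-B^*_{1i}/\eta_i$, and choose $B_{11}$ so that $\tilde B_{11}=B_{11}^*$. The first rows of $\tilde B$ and $B^*$ then agree.

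Since $\theta_i\to0$ whenever $\pi_i\in V$, we have $B_{VT}\to0$. Hence $\tilde B_{TT}\to B^*_{TT}$. From each $u\in U$, the arcs selected in the first rule form exactly one path to the root. So the $u$-th entry of $-B_{VV}^{-1}B_{V1}$ tends to $1$, and $\tilde B_{T1}\to B^*_{T1}$. Thus $\tilde B\to B^*$.

For small $\epsilon$, the leading principal minors of $B$, with $V$ listed first, are therefore positive. So $B$ is a K-matrix, and $c(B)\le c(D)$. When $r_V=0$, problem (2) is solved by

$$x_J=\Phi_{\tilde B}(r_J),\qquad x_V=-B_{VV}^{-1}B_{VJ}x_J\ge0.$$

Hence $c(\tilde B)\le c(B)\le c(D)$. Proposition 2.2 now gives $c(B^*)\le c(D)$. Q.E.D.

For the pentadiagonal pattern, the even vertices can serve as legs of length one, so $M(D)\ge2^{\lfloor n/2\rfloor}$. For the five-point pattern on a square grid, keep one row and every third column, and use their neighbors as legs. This gives $M(D)\ge2^{2n/3-O(\sqrt n)}$.

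We next compare $M(D)$ with $N(D)$.

**Proposition 4.2.** Let $d=\lfloor\log_2M(D)\rfloor$. Then

$$N(D)\le n\sum_{j\le d}\binom{n-1}{j}\le n^{d+1}. \tag{7}$$

If $D$ is symmetric, then $N(D)\le8n\,M(D)^{42}$.

**Proof.** Fix a vertex $\rho$. We count the strongly connected sets containing it, and multiply by $n$ at the end.

Suppose that these sets cut out every subset of some $T\not\ni\rho$. Each $i\in T$ then lies in one of them which meets $T$ only in $i$. The elements of $T$ are thus the legs of a spider, and $|T|\le d$. By the Sauer–Shelah lemma [11], a family on $n-1$ points which cuts out all subsets of no $(d+1)$-set has at most $\sum_{j\le d}\binom{n-1}{j}$ members. This proves (7).

Now let $D$ be symmetric, and regard the component of $\rho$ as an undirected graph $G$. Every forest in $G$ satisfies

$$\sum_v\max(0,\deg v-2)\le d, \tag{8}$$

where degrees are taken in the forest. Indeed, suppose the sum is positive and extend the forest to a spanning tree. The number of leaves of this tree exceeds the sum, and the leaves are the legs of a spider rooted at any other vertex.

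Let $\partial U$ denote the set of outside neighbors of a vertex set $U$. Join each of them to one neighbor in $U$ and apply (8). This gives

$$|\partial U|\le2|U|+d. \tag{9}$$

Take a maximal family of disjoint stars with three leaves each. By (8), their union $U$ has at most $4d$ vertices. By maximality, every vertex of degree at least three lies in $U\cup\partial U$. Let $Y$ consist of the vertices of degree at least three together with $\rho$. Then $|Y|\le13d+1$ by (9). The components of $G-Y$ are paths, attached to $Y$ only at their ends. By (9), there are at most $2|Y|+d$ of them.

For a connected $S\ni\rho$, define its *core* as the union of $S\cap Y$ and of the paths contained in $S$. There are at most $2^{3|Y|+d}\le2^{40d+3}$ possible cores. Every other path meets $S$ in at most two end segments, each attached to the rest of $S$ by a single edge. Deleting these segments shows that the core is connected.

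Fix a core. The paths outside it and adjacent to it are the legs of a spider with root $\rho$. If they have $L_1,L_2,\dots$ vertices, at most $\prod(L_i+1)^2\le M(D)^2$ sets $S$ have this core. Hence at most $2^{40d+3}M(D)^2\le8M(D)^{42}$ connected sets contain $\rho$. Q.E.D.

Propositions 2.1, 4.1 and 4.2 together give the following.

**Theorem 4.3.** For every digraph $D$ on $n$ vertices,

$$\frac{N(D)^{1/\log_2n}}{6n^3}\le c(D)\le n^2N(D).$$

If $D$ is symmetric, then also

$$c(D)\ge\frac{1}{3n^3}\Big(\frac{N(D)}{8n}\Big)^{1/42}.$$

In a class of symmetric patterns, $c(D)$ is therefore polynomially bounded if and only if $N(D)$ is. In an arbitrary class, the first inequality of (7) shows in the same way that $c(D)=2^{o(n)}$ if and only if $N(D)=2^{o(n)}$. We do not know whether $c(D)$ and $N(D)$ are polynomially related for all unsymmetric patterns.

**4.2. Rational Coefficients of Either Sign.** For an integer matrix, the second representation in Proposition 2.1 has $O(n^3N(D))$ nonzero coefficients, each a ratio of minors up to sign. Its length in digits is at most $N(D)$ times a polynomial in the length of $B$. The last theorem shows that the factor $N(D)$ is needed for every pattern, even if subtraction is permitted.

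**Theorem 4.4.** There is an absolute constant $\gamma>0$ with the following property. If $N=N(D)\ge4n^2$, then $\mathcal K(D)$ contains an integer matrix $B$, with entries of absolute value at most $4n^3N$, such that the coefficients of any rational representation of $\Phi_B$ have least common denominator at least $2^{\gamma N}$.

**Proof.** Write $\Delta_S=\det B_{SS}$, with $\Delta_\emptyset=1$. Suppose that a prime $p$ divides a principal minor. Take a minimal $S$ with $p\mid\Delta_S$, and let $i\in S$. On $\Gamma_S$, the $i$-th component of $\Phi_B$ has slope $\Delta_{S\setminus i}/\Delta_S$ in the direction $e_i$, and $p$ divides the reduced denominator of this number. On some open subset of $\Gamma_S$, every maximum in the representation equals a fixed one of its arguments. The slope is thus an integer polynomial in the coefficients, and $p$ divides their least common denominator. It suffices to find a matrix whose principal minors have many prime divisors.

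Fix a prime with $N<p\le2N$. First let the entries on the diagonal and on the arcs be independent and uniform modulo $p$. For a strongly connected $S$, let $\mathcal E_S$ be the event that $\Delta_S=0$ while $\Delta_{S\setminus i}\ne0$ for all $i\in S$.

Let $i\in S$. Given all entries except $B_{ii}$, the event $\mathcal E_S$ has probability at most $1/p$. For $S\ne S'$, choose $i$ in just one of the two sets. It follows that

$$\Pr(\mathcal E_S\cap\mathcal E_{S'})\le1/p^2. \tag{10}$$

For a lower bound, let $S$ have $k$ vertices and $a$ arcs. Let $L(w)$ be the matrix on $S$ with entries $-w_{ij}$ on the arcs and with zero row sums. By the matrix-tree theorem [14], its principal cofactor at $i$ is the sum of the weight products of the spanning trees directed toward $i$. As $S$ is strongly connected, this is a nonzero polynomial of degree $k-1$ modulo $p$. A nonzero polynomial of degree $\delta$ vanishes on a fraction at most $\delta/p$ of all points [12]. So all $k$ cofactors are nonzero for at least $p^a(1-k(k-1)/p)$ choices of $w$.

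For such a $w$, and any nonsingular diagonal $\Lambda$ with first entry $1$, the choice $B_{SS}=L(w)\Lambda$ realizes $\mathcal E_S$. Different pairs $(w,\Lambda)$ give different matrices, since the kernel is the line through $\Lambda^{-1}(1,\dots,1)^T$. Therefore

$$\Pr(\mathcal E_S)\ge\frac{(p-1)^{k-1}}{p^k}\Big(1-\frac{k(k-1)}p\Big)\ge\frac1p\Big(1-\frac{n^2}p\Big)\ge\frac3{4p}. \tag{11}$$

Put $\theta=N/p\in[1/2,1]$. By (10), (11) and inclusion–exclusion, some principal minor vanishes modulo $p$ with probability at least $3\theta/4-\theta^2/2\ge1/4$.

Finally, draw integers $w_{ij}$, one for each arc, and $\kappa_1,\dots,\kappa_n$ independently and uniformly from $\{1,\dots,4n^2N\}$. Put

$$B_{ij}=-w_{ij},\qquad B_{ii}=\kappa_i+\sum_jw_{ij}.$$

This matrix belongs to $\mathcal K(D)$ and satisfies the stated bound on the entries. Modulo $p$, the passage from $(w,\kappa)$ to $B$ is a bijection. Each of the at most $n^2$ integers takes each residue with probability at least $(1-1/(2n^2))/p$. Every residue matrix thus has at least half its uniform probability, and $p$ divides a principal minor with probability at least $1/8$.

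By linearity of expectation, for some $B$ the primes dividing principal minors satisfy

$$\sum\log_2p\ \ge\ \frac18\sum_{N<p\le2N}\log_2p\ \ge\ \gamma N,$$

where the last inequality is Chebyshev's estimate. Q.E.D.
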